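\documentclass{article}
\usepackage{amsmath,amssymb}
\title{The Expressive Power of Non-Emitting Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{~$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pm}{\mathcal{P}_{\rm m}}
\newcommand{\Ph}{\mathcal{P}_{\rm h}}
\newcommand{\Pe}{\mathcal{P}_\epsilon}
\newcommand{\Ptn}{\mathcal{P}_{\rm tn}}
\newcommand{\Phmm}{\mathcal{P}_{\rm hmm}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which distributions a non-emitting Markov model
can generate.  Ristad and Thomas proved that these models are strictly
more powerful than Markov models.  We prove that they are as powerful
as hidden Markov models: every hidden Markov model with $d$ states is
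equivalent to a non-emitting model of order $2^d$, and this order is
optimal for $d\geq 2$.  We also prove that the hierarchical
non-emitting models are exactly the Markov models whose transition
probabilities have been replaced by totally nonnegative matrices.  The
hierarchical class lies strictly between the Markov models and the
hidden Markov models.
\end{abstract}

\section{Introduction}

A Markov model remembers only the last few symbols of its output,
while a hidden Markov model may remember a finite amount of
information for an unlimited time.  The non-emitting Markov model of
Ristad and Thomas \cite{rt98} appears to lie between the two.  Its
state is a suffix of the output, and the only thing hidden is the
length of that suffix.  Ristad and Thomas proved that the non-emitting
model is strictly more powerful than the Markov model, and hence than
the interpolated \cite{jm80} and backoff \cite{katz87} models.  They
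also remarked, without proof, that it is less powerful than the hidden
Markov model.  We know of no later work that determines its power.

Here we replace their strict inclusion with an exact description, for
both of the parameterizations that they introduced.  The general
non-emitting model generates every hidden Markov distribution, so
their remark is false for it.  The hierarchical non-emitting model
generates precisely the distributions of Markov models with totally
nonnegative matrices in place of transition probabilities, and for
this model their remark is true.  In symbols,
\[
 \Pm \;\subsetneq\; \Ph \;=\; \Ptn \;\subsetneq\; \Pe \;=\; \Phmm .
\]
Only the first inclusion is due to \cite{rt98}.  It was known that a
stochastic automaton is the image of a bigram model over a larger
alphabet \cite{vidal05}, and that a hidden Markov model is predicted
well on average by a Markov model of high order \cite{sharan18}.  Our
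conversions keep the alphabet and preserve the probability of every
string exactly.

The report has five more sections and an appendix.
Section~\ref{classes-section} defines the model classes.
Section~\ref{general-section} converts a hidden Markov model with $d$
states into a non-emitting model of order $2^d$.
Section~\ref{hierarchy-section} characterizes the hierarchical model
and separates it from the general one.  Section~\ref{order-section}
proves matching lower bounds on the model order, and
section~\ref{conclude-section} concludes.
Appendix~\ref{binary-appendix} shows that exponential order is needed
even on two symbols.

Throughout, $A$ is a finite alphabet and $\epsilon$ is the empty
string.  As in \cite{rt98}, $x_i^j$ is the substring of $x$ from
position $i$ to position $j$, and $x^t = x_1^t$.  We write $w'$ for
$w$ without its first symbol, and $s\preceq w$ if $s$ is a suffix of
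$w$, possibly $\epsilon$ or $w$ itself.  A {\it distribution\/} is a
function $p:A^*\rightarrow[0,1]$ with $p(\epsilon)=1$ and
$\sum_{y\in A}p(xy)=p(x)$.  If $p(x)>0$, then $p[x]$ is the
conditional distribution $z\mapsto p(xz)/p(x)$.  The all-ones column
vector is $\one$, the first unit row vector is $e_1$, and
$\|u\|=u\one$ for a nonnegative row vector $u$.  The {\it support\/}
of $u$ is the set of its nonzero coordinates.

\section{Model Classes}\label{classes-section}

We first recall the two forms of the non-emitting model, and then
define the two classes with which we will identify them.

A {\it non-emitting model\/} $\phi=\langle A,n,\delta,\lambda\rangle$
of order $n$ has, for each state $w\in A^{\leq n}$, a probability
function $\lambda(\cdot|w)$ on the suffixes of $w$ and a probability
function $\delta(\cdot|w)$ on $A$.  From the state $w$ it moves
silently to a suffix $s$, emits a symbol $y$, and enters the state
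$sy$.  Thus $p_\epsilon(\epsilon|w)=1$ and
\begin{equation}\label{general-evaluate}
 p_\epsilon(yz|w) = \sum_{s\preceq w}\lambda(s|w)\,\delta(y|s)\,p_\epsilon(z|sy).
\end{equation}
A state that grows too long loses its first symbol at once, so that
$p_\epsilon(\cdot|w)=p_\epsilon(\cdot|w')$ when $|w|=n+1$.  The model
generates the distribution $p_\epsilon(\cdot|\epsilon)$.  The class of
all such distributions, over all orders, is $\Pe$.

A {\it hierarchical\/} non-emitting model discards symbols one at a
time.  It has a single number $\lambda(w)\in[0,1]$ for each state,
with $\lambda(\epsilon)=1$ and $\lambda(w)=0$ for $|w|=n+1$, and
\begin{equation}\label{hierarchy-evaluate}
 p_\epsilon(yz|w) = \lambda(w)\,\delta(y|w)\,p_\epsilon(z|wy)
   + (1-\lambda(w))\,p_\epsilon(yz|w').
\end{equation}
This is the special case of (\ref{general-evaluate}) in which
$\lambda(s|w)=\lambda(s)\prod_{s\prec v\preceq w}(1-\lambda(v))$.  Its
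distributions form the class $\Ph\subseteq\Pe$.

A {\it hidden Markov model\/} $\theta=\langle A,d,\pi,M\rangle$ with
$d$ states has, for each symbol $y$, a nonnegative row vector
$\pi(y)\in\mathbb{R}^d$ and a nonnegative $d\times d$ matrix $M(y)$,
such that $\sum_y\|\pi(y)\|=1$ and $\sum_y M(y)\one=\one$.  It
generates
\begin{equation}\label{hmm-evaluate}
 p(x^T)=\pi(x_1)M(x_2)\cdots M(x_T)\one .
\end{equation}
This is a stochastic finite state automaton with $d$ states, not
counting a start state that is never reentered.  The usual
state-emitting and edge-emitting models with $d$ states are special
cases.  We call the class $\Phmm$.

A {\it matrix Markov model\/} $\langle A,m,d,\mu,M\rangle$ of order
$m$ and width $d$ has a probability function $\mu$ on $A^m$ and a
nonnegative $d\times d$ matrix $M(v)$ for each $v\in A^{m+1}$, such
that $\sum_y M(cy)\one=\one$ for every $c\in A^m$.  For $T\geq m$ it
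generates
\begin{equation}\label{matrix-evaluate}
 p(x^T)=\mu(x^m)\;e_1M(x_1^{m+1})M(x_2^{m+2})\cdots M(x_{T-m}^T)\one ,
\end{equation}
and shorter strings receive the marginals of $\mu$.  The models of
width 1 are the basic Markov models, whose class is $\Pm$.  A matrix
is {\it totally nonnegative\/} if all its minors are nonnegative, and
{\it totally positive\/} if they are all positive.  We apply the same
words to a matrix Markov model when every $M(v)$ has the property.
The distributions of the totally nonnegative models form the class
$\Ptn$.

\section{Non-Emitting Transitions}\label{general-section}

In this section we show that the length of a suffix can carry the
whole state of a hidden Markov model.

A small example shows how.  Suppose that a binary source depends on
the parity of the number of ones that it has emitted.  Let the order 1
state $y$ stand for the parity $y$, and let the order 2 state $xy$
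stand for the parity $1-y$.  After each emission the model knows the
new parity, and one of its two shortest nonempty suffixes stands for
that parity.  It moves there silently, and so it tracks the parity
forever.

For a general hidden Markov model, each string $w$ will stand for a
nonnegative vector $u(w)$ of weights on the hidden states.  We need
$u(v)M(y)$ to be a nonnegative combination of the vectors of the
suffixes of $vy$.  Invariant cones of this kind are a classical tool
for realizing hidden Markov processes \cite{heller65}.  The difficulty
here is that the model may only move to a suffix, and that the
suffixes must have bounded length.  We meet both conditions by giving
every suffix a different support.  Let $N=2^d-1$ be the number of
nonempty subsets of $\{1,\ldots,d\}$.

{\sf
\begin{tabbing}
aaa \= aaa \= aaa \= aaa \= \kill
{\sc cover}($\theta$) \\
1. \> For each string $w$ with $1\leq|w|\leq N+1$, shortest first \\
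2. \> \> if $|w|=1$, $r(w):=\pi(w)$; else $r(w):=u(v)M(y)$, where $w=vy$; \\
3. \> \> $\rho:=r(w)$; \\
4. \> \> For each nonempty proper suffix $s$ of $w$ \\
5. \> \> \> $\kappa(s,w):=\min\{\rho_i/u(s)_i : u(s)_i>0\}$; \ $\rho:=\rho-\kappa(s,w)u(s)$; \\
6. \> \> if $|w|\leq N$ and $\rho\neq 0$ \\
7. \> \> \> $\kappa(w,w):=1$; \ $u(w):=\rho$; \\
8. \> \> if $|w|\leq N$ and $\rho=0$ \\
9. \> \> \> $\kappa(w,w):=0$; \ $u(w):=$ the indicator vector of a nonempty set \\
   \> \> \> that is not the support of $u(s)$ for any $s$ in line 4;
\end{tabbing}
}

The first lemma says that nothing is left over when the strings reach
length $N+1$.

\begin{lemma}\label{cover-lemma}
{\sc cover}$(\theta)$ defines nonzero vectors $u(w)\geq 0$ for
$1\leq|w|\leq N$, and numbers $\kappa(s,w)\geq 0$, such that
\begin{equation}\label{cover-identity}
 r(w)=\sum_{s\preceq w,\ 1\leq|s|\leq N}\kappa(s,w)\,u(s)
 \qquad\mbox{for } 1\leq|w|\leq N+1 .
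\end{equation}
\end{lemma}
\proof
We also show, by induction on $|w|\leq N$, that the vectors $u(s)$ of
the nonempty suffixes of $w$ have distinct nonempty supports.  Line 5
keeps $\rho$ nonnegative and sets to zero some coordinate in the
support of $u(s)$.  That coordinate stays zero.  So after the loop,
the support of $\rho$ does not contain the support of any $u(s)$ used
in the loop.

If $|w|\leq N$ and $\rho\neq0$, then the support of $u(w)=\rho$ is
therefore new.  If $|w|\leq N$ and $\rho=0$, then at most $N-1$
supports have been used, and line 9 can choose a new one.  In both
cases (\ref{cover-identity}) holds.

If $|w|=N+1$, then the $N$ nonempty suffixes of $w'$ have $N$ distinct
nonempty supports.  These include every singleton.  The support of
$\rho$ contains none of them, so $\rho=0$ and (\ref{cover-identity})
holds again.
\qed

Normalizing these vectors gives the non-emitting model.

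\begin{lemma}\label{convert-lemma}
Every hidden Markov model with $d$ states is equivalent to a
non-emitting model of order $2^d$.
\end{lemma}
\proof
Let $n=N+1=2^d$.  Put $\delta(y|\epsilon)=\|\pi(y)\|$, and for
$1\leq|s|\leq N$ put
\[
 \delta(y|s)=\frac{\|r(sy)\|}{\|u(s)\|},\qquad
 \lambda(s|w)=\frac{\kappa(s,w)\,\|u(s)\|}{\|r(w)\|}
 \quad\mbox{if } s\preceq w \mbox{ and } r(w)\neq0 .
\]
The first is a probability function because $\sum_yM(y)\one=\one$.
The second sums to one by (\ref{cover-identity}), so the other
suffixes of $w$ receive probability zero.  All remaining parameters
are arbitrary.

Write $M(z)=M(z_1)\cdots M(z_{|z|})$.  We claim that
\[
 \|r(w)\|\;p_\epsilon(z|w)=r(w)M(z)\one
 \qquad\mbox{for } 1\leq|w|\leq n .
\]
This is clear if $z=\epsilon$ or $r(w)=0$.  Otherwise,
(\ref{general-evaluate}) and induction on the length of the predicted
string give
\begin{align*}
 \|r(w)\|\;p_\epsilon(yz|w)
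  &= \sum_s\kappa(s,w)\,\|r(sy)\|\;p_\epsilon(z|sy) \\
  &= \sum_s\kappa(s,w)\,u(s)M(y)M(z)\one \;=\; r(w)M(yz)\one .
\end{align*}
Hence $p_\epsilon(yz|\epsilon)=\|r(y)\|\,p_\epsilon(z|y)=\pi(y)M(z)\one$,
which is (\ref{hmm-evaluate}).
\qed

The reverse conversion is immediate.

\begin{lemma}\label{hidden-lemma}
Every non-emitting model is equivalent to a hidden Markov model.
\end{lemma}
\proof
Take $A^{\leq n}$ as the hidden states.  Let the $(w,v)$ entry of
$M(y)$ be the sum of $\lambda(s|w)\delta(y|s)$ over those $s\preceq w$
for which $sy$, cut to at most its last $n$ symbols, equals $v$.  Let
$\pi(y)$ be the row of $M(y)$ indexed by $\epsilon$.
\qed

The two classes therefore coincide.

\begin{theorem}\label{general-theorem}
$\Pe=\Phmm$.  Order $2^d$ suffices for a hidden Markov model with $d$
states.
\end{theorem}
\proof
Combine lemmas~\ref{convert-lemma} and~\ref{hidden-lemma}.
\qed

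Note that the source need not be stationary, irreducible or aperiodic,
and that the order does not depend on its probabilities or on its
alphabet.

\section{Hierarchical Transitions}\label{hierarchy-section}

The construction above lets a long state jump over the shorter ones.
A hierarchical model must pass through each of them in turn.  In this
section we prove that total nonnegativity describes exactly what this
restriction costs.

We use the following standard facts \cite{fj11,pinkus10}.  The second
and third are due to Whitney \cite{whitney52}, and the fourth to
Gantmacher and Krein.
\begin{enumerate}
\item[(T1)] Nonnegative bidiagonal matrices are totally nonnegative,
and so are products and submatrices of totally nonnegative matrices.
If $B$ is totally nonnegative with $j$ linearly independent rows, and
$M$ is square and totally positive, then every $j\times j$ minor of
$BM$ is positive.  (The statements about products follow from the
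Cauchy--Binet formula.)
\item[(T2)] Every totally nonnegative matrix is a limit of totally
positive matrices.
\item[(T3)] Let $B$ be a totally nonnegative matrix, possibly
rectangular, with $B_{j,1}>0$, $B_{j+1,1}>0$, and $B_{i,1}=0$ for
$i>j+1$.  Subtracting $B_{j+1,1}/B_{j,1}$ times row $j$ from row $j+1$
leaves a totally nonnegative matrix.
\item[(T4)] The eigenvalues of a square totally nonnegative matrix are
real and nonnegative.
\end{enumerate}

A compactness argument lets us avoid degenerate parameters in both
directions.

\begin{lemma}\label{closure-lemma}
The distributions of the hierarchical models of order $n$ are closed
under pointwise limits.  So are those of the totally nonnegative
models of order $m$ and width $d$.
\end{lemma}
\proof
In each case the parameters range over a compact set, and the
probability of each string is a polynomial in the parameters.  Pass to
a subsequence along which the parameters converge.
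\qed

We first turn a hierarchical model into a totally nonnegative one.
Total nonnegativity appears because the transitions form a planar
network, as in \cite{brenti95}, but we verify it directly.

\begin{lemma}\label{matrix-lemma}
Every hierarchical model of order $n$ is equivalent to a totally
nonnegative model of order $n$ and width $n+1$.
\end{lemma}
\proof
The idea is to advance the clock when a symbol is discarded, instead
of when it is emitted.  By lemma~\ref{closure-lemma} we may assume
that $\lambda(w)$ and $\delta(y|w)$ are positive for $|w|\leq n$.
Number the coordinates $0,\ldots,n$.  For a string $x$ of length
$T\geq n$, let $h(x)$ be the positive column vector with entries
\[
 h(x)_i=p_\epsilon(x_{i+1}^T|x^i).
\]
Then $h(x)_0$ is the probability of $x$, and $\sum_yh(xy)=h(x)$.

For $v\in A^{n+1}$ and $0\leq l\leq n$, put
$\alpha_l=\lambda(v^l)\delta(v_{l+1}|v^l)$, and define
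\[
 G(v)_{ij}=\alpha_i\alpha_{i+1}\cdots\alpha_j\,(1-\lambda(v^{j+1}))
 \quad\mbox{if } i\leq j+1,
\]
where an empty product is 1.  The other entries are zero.  Now let $x$
have length $T\geq n+1$ and prefix $v$.  By (\ref{hierarchy-evaluate}),
the numbers $g_i=p_\epsilon(x_{i+1}^T|x^i)$ for $0\leq i\leq n+1$
satisfy
\[
 g_i=\alpha_i\,g_{i+1}+(1-\lambda(v^i))\,h(x')_{i-1},
\]
where the first term is absent for $i=n+1$ and the second for $i=0$.
Unrolling this recursion gives
\begin{equation}\label{discard-identity}
 h(x)=G(x^{n+1})\,h(x').
\end{equation}

Let $E_l$ be the identity matrix on the coordinates $0,\ldots,n+1$
with the extra entry $\alpha_l$ in position $(l,l+1)$.  The product
$E_0E_1\cdots E_n$ is upper triangular, with the entry
$\alpha_i\cdots\alpha_{l-1}$ in position $(i,l)$ for $i\leq l$.  We
obtain $G(v)$ from it by deleting the last row and the first column,
and scaling the columns by nonnegative numbers.  So $G(v)$ is totally
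nonnegative by (T1).

It remains to normalize.  For $c\in A^n$, let $D(c)$ be the diagonal
matrix with diagonal $h(c)$, and put
\[
 \mu(c)=h(c)_0,\qquad M(v)=D(v^n)^{-1}\,G(v)\,D(v') .
\]
These matrices are totally nonnegative.  By (\ref{discard-identity}),
$\sum_yM(cy)\one=D(c)^{-1}\sum_yh(cy)=\one$.  The inner diagonal
matrices cancel in (\ref{matrix-evaluate}), and what remains is
$h(x)_0$, again by (\ref{discard-identity}).
\qed

For the converse we attach vectors to strings, as in
section~\ref{general-section}.  This time we may subtract from $r(w)$
only a multiple of $r(w')$, and we choose the multiple that clears the
first coordinate.  This is a step of Neville elimination \cite{gp92}.
Alternating it with matrix multiplication resembles Rutishauser's
quotient-difference algorithm \cite{rutishauser54} and the reduction
of one totally nonnegative matrix to tridiagonal form
\cite{rh72,cryer76}.  We must carry it out for all products of the
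matrices at once, with multipliers that depend only on the current
state.

Fix a totally positive model of order $m$ and width $d$.  The
{\it level\/} of a string $w$ is $|w|-m$.  At level 0, put
$r(w)=u(w)=e_1$.  For $w=vy$ at the levels $1,\ldots,2d-1$, let $M_w$
be the matrix of the last $m+1$ symbols of $w$, and put
\begin{equation}\label{eliminate}
 r(w)=u(v)M_w,\qquad
 \beta(w)=\frac{r(w)_1}{r(w')_1},\qquad
 u(w)=r(w)-\beta(w)\,r(w').
\end{equation}
The next lemma shows that the elimination stays nonnegative and ends
at level $2d-1$.

\begin{lemma}\label{eliminate-lemma}
The recursion (\ref{eliminate}) is well defined.  Every $r(w)$ and
$u(w)$ is nonnegative, and $r(w)_1>0$.  The vector $u(w)$ is nonzero
at the levels $0,\ldots,2d-2$ and zero at level $2d-1$.
\end{lemma}
\proof
The idea is that every two levels use up one dimension.  Let $w$ have
level $b$, and let $0\leq a\leq b$.  Let $R_a(w)$ be the matrix whose
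rows are the vectors $r(s)$ for the suffixes $s$ of $w$ at the levels
$a,\ldots,b$, in that order.  Define $U_a(w)$ from the vectors $u(s)$
in the same way.  We prove three statements by induction on $b$.
\begin{enumerate}
\item[(i)] $R_0(w)$ and $U_0(w)$ are totally nonnegative, and the
first column of $R_0(w)$ is positive.
\item[(ii)] The rows of $R_a(w)$ are independent if $2b-a\leq2d-1$.
The rows of $U_a(w)$ are independent if $2b-a\leq2d-2$.
\item[(iii)] $\rank R_a(w)\leq d-\lfloor a/2\rfloor$ and
$\rank U_a(w)\leq d-\lceil a/2\rceil$.
\end{enumerate}
The lemma follows from (i) and from the case $a=b$ of (ii) and (iii).
All three statements are clear for $b=0$.  Let $w=vy$ have level
$1\leq b\leq 2d-1$.  The suffixes of $w$ at positive levels share
their last $m+1$ symbols, and so
\begin{equation}\label{shift-identity}
 R_a(w)=U_{a-1}(v)\,M_w\qquad\mbox{for } 1\leq a\leq b .
\end{equation}

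To prove (i), note that the rows of $U_0(v)$ are nonnegative, and that
they are nonzero by (ii) applied to the suffixes of $v$.  By
(\ref{shift-identity}) and (T1), $R_1(w)$ is totally nonnegative with
positive entries.  The matrix $R_0(w)$ is $R_1(w)$ with the row $e_1$
placed on top.  Each minor that uses this row is 0, 1, or a minor of
$R_1(w)$.  So $R_0(w)$ is totally nonnegative with a positive first
column, and $\beta(w)$ is defined.  Applying (T3) from the bottom row
upward turns $R_0(w)$ into $U_0(w)$, which is therefore totally
nonnegative.

To prove (ii) for $R_a(w)$ with $a\geq1$, observe that
$2(b-1)-(a-1)\leq2d-2$.  The rows of $U_{a-1}(v)$ are thus
independent, and $M_w$ is invertible.  For $a=0$, the hypothesis gives
$b\leq d-1$, and the $b$ rows of $U_0(v)$ are independent.  By (T1),
the minor of $R_1(w)$ on the columns $2,\ldots,b+1$ is positive.  It
equals the minor of $R_0(w)$ on the columns $1,\ldots,b+1$, so the
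rows of $R_0(w)$ are independent.  Finally, invertible row operations
turn $R_0(w)$ into $U_0(w)$.  For $a\geq1$ they turn $R_{a-1}(w)$ into
its first row followed by $U_a(w)$.  The claim for $U_a(w)$ therefore
follows from the claim for $R_0(w)$ or $R_{a-1}(w)$.

Statement (iii) is trivial for $a=0$.  For $a\geq1$,
(\ref{shift-identity}) gives
\[
 \rank R_a(w)\leq d-\lceil(a-1)/2\rceil=d-\lfloor a/2\rfloor .
\]
The rows of $U_a(w)$ lie in the row space of $R_{a-1}(w)$ and have
first coordinate zero, while the rows of $R_{a-1}(w)$ have a positive
first coordinate.  Hence
\[
 \rank U_a(w)\leq\rank R_{a-1}(w)-1
  \leq d-\lfloor(a-1)/2\rfloor-1=d-\lceil a/2\rceil ,
\]
which completes the induction.
\qed

Once again, normalizing the vectors gives the model.

\begin{lemma}\label{hierarchy-lemma}
Every totally nonnegative model of order $m$ and width $d$ is
equivalent to a hierarchical model of order $m+2d-2$.
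\end{lemma}
\proof
By (T2), approximate each $M(cy)$ by a totally positive matrix
$\tilde M(cy)$, and divide its $i$th row by the $i$th entry of
$\sum_{y}\tilde M(cy)\one$.  This preserves total positivity, and the
divisors tend to 1.  So the given model is a limit of totally positive
models.  By lemma~\ref{closure-lemma}, we may assume that it is
totally positive itself.

Let $n=m+2d-2$.  For $|w|<m$, put $\lambda(w)=1$ and choose
$\delta(\cdot|w)$ so that the first $m$ symbols have the law $\mu$.
For $m\leq|w|\leq n$, put
\[
 \lambda(w)=\frac{\|u(w)\|}{\|r(w)\|},\qquad
 \delta(y|w)=\frac{\|r(wy)\|}{\|u(w)\|}.
\]
The denominators are positive by lemma~\ref{eliminate-lemma}, and
$\delta(\cdot|w)$ sums to one because $\sum_yM(cy)\one=\one$.  At
level 0 we have $\lambda(w)=1$.  At positive levels,
(\ref{eliminate}) gives
\[
 (1-\lambda(w))\,\|r(w)\|=\beta(w)\,\|r(w')\|\geq0 .
\]
This also holds for $|w|=n+1$, where $\lambda(w)=0$ and $u(w)=0$.

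For $|w|\geq m$, define column vectors by $g_w(\epsilon)=\one$ and
$g_w(yz)=M_{wy}\,g_{wy}(z)$.  They depend on $w$ only through its last
$m$ symbols.  We claim that
\[
 \|r(w)\|\;p_\epsilon(z|w)=r(w)\,g_w(z)
 \qquad\mbox{for } m\leq|w|\leq n+1 .
\]
This is clear for $z=\epsilon$.  We use induction on the length of the
predicted string, and within that on $|w|$.  By
(\ref{hierarchy-evaluate}),
\begin{align*}
 \|r(w)\|\;p_\epsilon(yz|w)
  &= \|r(wy)\|\;p_\epsilon(z|wy)+\beta(w)\,\|r(w')\|\;p_\epsilon(yz|w') \\
  &= u(w)\,g_w(yz)+\beta(w)\,r(w')\,g_w(yz)
  \;=\; r(w)\,g_w(yz),
\end{align*}
where the first term is absent at level $2d-1$ and the second at level
0.  At level 0 the claim reads $p_\epsilon(z|w)=e_1g_w(z)$, which
gives (\ref{matrix-evaluate}).
\qed

Together the two conversions characterize the hierarchical class.

\begin{theorem}\label{hierarchy-theorem}
$\Ph=\Ptn$.  Order $m+2d-2$ suffices for a totally nonnegative model
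of order $m$ and width $d$.
\end{theorem}
\proof
Combine lemmas~\ref{matrix-lemma} and~\ref{hierarchy-lemma}.
\qed

For $d=1$, this is the inclusion $\Pm\subseteq\Ph$ of \cite{rt98}, at
the same order.  For $m=0$, it covers every state-emitting hidden
Markov model that starts in its first state and has a totally
nonnegative transition matrix $P$.  Indeed $M(y)=B(y)P$, where $B(y)$
is the diagonal matrix of emission probabilities.  In particular, a
left-to-right model with $d$ states and no skips is a hierarchical
model of order $2d-2$.

To separate the classes, we look at runs of a single symbol.  Let
$0\in A$, write $0^T$ for a run of $T$ zeros, and put
$F_p(t)=\sum_{T\geq0}p(0^T)\,t^T$.

\begin{lemma}\label{pole-lemma}
If a hierarchical model of order $n$ generates $p$, then $F_p$ is a
rational function with at most $n/2+1$ poles, all real and positive.
\end{lemma}
\proof
By lemma~\ref{matrix-lemma},
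$p(0^T)=\mu(0^n)\,e_1M(0^{n+1})^{T-n}\one$ for $T\geq n$.  So $F_p$ is
rational, and its poles are reciprocals of nonzero eigenvalues of
$M(0^{n+1})$.  They are real and positive by (T4).

To count them, put $F_i=\sum_Tp_\epsilon(0^T|0^i)\,t^T$ and
$\lambda_i=\lambda(0^i)$.  By (\ref{hierarchy-evaluate}),
\[
 F_i-\lambda_i\,\delta(0|0^i)\,t\,F_{i+1}-(1-\lambda_i)F_{i-1}=\lambda_i
 \qquad\mbox{for } 0\leq i\leq n+1,
\]
where $\lambda_0=1$ and $\lambda_{n+1}=0$ remove the undefined terms.
This system is tridiagonal of size $n+2$, with unit diagonal, and $t$
occurs only above the diagonal.  Each nonzero term of its determinant
comes from a set of disjoint adjacent transpositions, with one factor
of $t$ for each.  So the determinant has constant term 1 and degree at
most $(n+2)/2$.  By Cramer's rule, every pole of $F_p=F_0$ is one of
its roots.
\qed

This locates the hierarchical class.

\begin{theorem}\label{chain-theorem}
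$\Pm\subsetneq\Ph=\Ptn\subsetneq\Pe=\Phmm$ over every alphabet with at
least two symbols.
\end{theorem}
\proof
The equalities are theorems~\ref{general-theorem}
and~\ref{hierarchy-theorem}, and the first strict inclusion is due to
Ristad and Thomas \cite{rt98}.  For the second, let the symbols be
independent, with 0 having probability $1/3$ at odd times and $2/3$ at
even times.  This is a hidden Markov distribution with two states.
Its function $F_p(t)=(1+t/3)/(1-2t^2/9)$ has a pole at $-3/\sqrt2$, so
$p\notin\Ph$ by lemma~\ref{pole-lemma}.
\qed

\section{Model Order}\label{order-section}

We now show that the orders $2^d$ and $2d-2$ cannot be reduced.

Say that a distribution $f$ is {\it dominated\/} by a distribution $g$
if there is a constant $C$ with $f(z)\leq Cg(z)$ for all $z$.  Call a
string $w$ {\it rigid\/} for $p$ if every substring $v$ of $w$ has
$p(v)>0$, and $p[s]$ is not dominated by $p[v]$ for any proper suffix
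$s$ of $v$, including $s=\epsilon$.  A model that is emitting a rigid
string can never discard a symbol.

\begin{lemma}\label{rigid-lemma}
Let $w\neq\epsilon$ be rigid for $p$.  Suppose that some symbol $y$
has $p(wy)>0$, $p(w'y)>0$ and $p[wy]\neq p[w'y]$.  Then every
non-emitting model that generates $p$ has order at least $|w|+1$.
\end{lemma}
\proof
Let a model of order $n$ generate $p$.  For $|s|\leq n$, let $f_s$ be
the distribution generated when the model is about to emit from the
state $s$, so that $f_s(az)=\delta(a|s)\,p_\epsilon(z|sa)$ for
$a\in A$.  Note that
\begin{equation}\label{forced-step}
 f_s=p[s]\ \mbox{ and }\ p(sa)>0
 \quad\mbox{ imply }\quad p_\epsilon(\cdot|sa)=p[sa].
\end{equation}

We show by induction on $|v|$ that every substring $v$ of $w$ has
$|v|\leq n$ and $f_v=p[v]$.  This holds for $v=\epsilon$.  For
nonempty $v$, the induction hypothesis and (\ref{forced-step}) give
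$|v|\leq n+1$ and $p_\epsilon(\cdot|v)=p[v]$.  By
(\ref{general-evaluate}), $p[v]$ is then a mixture of the $f_s$ with
$s\preceq v$ and $|s|\leq n$.  A component of positive weight is
dominated by the mixture.  Each proper suffix $s$ has $f_s=p[s]$, so
its weight is zero by rigidity.  Thus $v$ itself has weight one, and
so $|v|\leq n$ and $f_v=p[v]$.

It follows that $n\geq|w|$.  If $n=|w|$, then the state $wy$ loses its
first symbol at once, and (\ref{forced-step}) gives
$p[wy]=p_\epsilon(\cdot|wy)=p_\epsilon(\cdot|w'y)=p[w'y]$.  This
contradicts the hypothesis.
\qed

The next lemma gives a source that forces {\sc cover} to use every
support, and forces every other construction to go as deep.

\begin{lemma}\label{subset-lemma}
For each $d\geq2$, some hidden Markov model with $d$ states is not
equivalent to any non-emitting model of order less than $2^d$.
\end{lemma}
\proof
The symbols are the $2^d$ subsets of $\{1,\ldots,d\}$.  The first
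symbol $S$ is uniformly distributed.  The model then enters a
uniformly chosen state in $S$, or state 1 if $S=\emptyset$, and stays
there forever.  In state $q$ it emits the symbol $\{q\}$ with
probability $2\cdot2^{-d}$, and every other nonempty subset with
probability $2^{-d}$.

Let $w=S_1S_2\cdots S_N$ list the $N=2^d-1$ nonempty subsets in order
of nondecreasing size, with $S_1=\{1\}$ and $S_2=\{2\}$.  Let $v$ be a
substring that begins with $S_i$.  Then $p(v)>0$, and $p[v]$ is a
mixture, with positive weights, of the laws of the states in $S_i$.
It does not dominate $p[\epsilon]$, because it never emits the symbol
$\emptyset$.  A nonempty proper suffix $s$ of $v$ begins with some
$S_j$ with $j>i$, and $S_j$ contains a state $q\notin S_i$.  A run of
$T$ copies of $\{q\}$ has probability $2^{-dT}$ under $p[v]$, and at
least a positive constant times $2^T2^{-dT}$ under $p[s]$.  So $w$ is
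rigid.

For any symbol $y\neq\emptyset$, the distributions $p[wy]$ and
$p[w'y]$ are the laws of the states 1 and 2, which differ.
Lemma~\ref{rigid-lemma} gives order at least $N+1$.
\qed

For the hierarchical model we count poles.

\begin{lemma}\label{chain-lemma}
For each $d\geq1$, some totally nonnegative model of order 0 and width
$d$ is not equivalent to any hierarchical model of order less than
$2d-2$.
\end{lemma}
\proof
Let $A=\{0,1\}$.  Let $M(0)$ be upper bidiagonal, with
$M(0)_{ii}=1/(i+2)$ and $M(0)_{i,i+1}=1/3$.  Let $M(1)$ be the
diagonal matrix that brings the row sums of $M(0)+M(1)$ to one.  Both
are totally nonnegative by (T1), and
\[
 F_p(t)=e_1(I-tM(0))^{-1}\one
  =\sum_{j=1}^d\ (t/3)^{j-1}\prod_{l=1}^j\Bigl(1-\frac{t}{l+2}\Bigr)^{-1}.
\]
At $t=i+2$ with $1\leq i\leq d$, the terms with $j\geq i$ have a
simple pole.  Their residues have the same sign, because they share
the factors with $l\leq i$ and their other factors are positive there.
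So $F_p$ has $d$ poles, and lemma~\ref{pole-lemma} gives
$d\leq n/2+1$.
\qed

Both worst cases are now known exactly.

\begin{theorem}\label{order-theorem}
Let $d\geq2$.  The least non-emitting order that suffices for all
hidden Markov models with $d$ states, over all alphabets, is $2^d$.
The least hierarchical order that suffices for all totally nonnegative
models of order 0 and width $d$ is $2d-2$.
\end{theorem}
\proof
The upper bounds are in theorems~\ref{general-theorem}
and~\ref{hierarchy-theorem}, and the lower bounds are
lemmas~\ref{subset-lemma} and~\ref{chain-lemma}.
\qed

\section{Conclusion}\label{conclude-section}

We have identified the distributions generated by both forms of the
non-emitting Markov model.  A model that may move to any suffix of its
state has the full power of a hidden Markov model, at a worst-case
order of $2^d$.  A model that must discard one symbol at a time has
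the power of a Markov model with totally nonnegative transition
matrices, at an order linear in their width.  The hierarchical
parameterization was introduced to improve predictive performance, and
it turns out to be a real restriction of the model class.  It cannot
represent even a source that alternates between two biased coins.

These results concern representation only.  The converted models may
have very many parameters, and we make no claim about estimating them
from data.  Two questions about the order remain open.  On a binary
alphabet, the worst case for an even number $d$ of hidden states lies
between $2^{d/2-1}$ and $2^d$.  And we have proved the order $m+2d-2$
optimal only for $m=0$.

\appendix

\section{Binary Alphabets}\label{binary-appendix}

The source in lemma~\ref{subset-lemma} uses a large alphabet and some
zero probabilities.  Here we show that neither is needed for an
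exponential lower bound.  The proof uses a de Bruijn sequence
\cite{debruijn46} and the Hellinger affinity argument of Kakutani
\cite{kakutani48}.

\begin{lemma}\label{binary-lemma}
For each even $d\geq4$, there is a binary hidden Markov model with $d$
states, all of whose next-symbol probabilities lie in $[1/3,2/3]$,
that is not equivalent to any non-emitting model of order less than
$2^{d/2-1}$.
\end{lemma}
\proof
Let $d=2k$, and let the states be the pairs
$(i,\sigma)\in\mathbb{Z}_k\times\mathbb{Z}_2$.  The state $q$ emits 1
with probability $\gamma_q$, where the $\gamma_q\in[1/3,2/3]$ are
distinct.  After emitting $y$, the model moves from $(i,\sigma)$ to
$(i+1,\sigma+y)$ if $i=0$, and to $(i+1,\sigma)$ otherwise.  Thus each
string permutes the states.  The initial state is uniform on
$S=\{(i,0):i\neq0\}$.  Write $Sv$ for the image of $S$ under the
string $v$, and $P_q$ for the distribution generated from $q$.  Then
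$p[v]$ is a mixture, with positive weights, of the $P_q$ with
$q\in Sv$.

Distinct states $q$ and $\bar q$ remain distinct after any common
string.  By induction on $T$,
\[
 \sum_{|z|=T}\sqrt{P_q(z)P_{\bar q}(z)}\leq\eta^T,
\]
where $\eta<1$ is the largest value of
$\sqrt{\gamma_q\gamma_{\bar q}}+\sqrt{(1-\gamma_q)(1-\gamma_{\bar q})}$
over distinct states.  If $P_q\leq C\sum_{\bar q\neq q}P_{\bar q}$,
then $1=\sum_{|z|=T}P_q(z)\leq\sqrt C\,d\,\eta^T$ for every $T$, which
is impossible.  So $p[v]$ can dominate $p[s]$ only if
$Ss\subseteq Sv$, and then $Ss=Sv$ because the two sets have the same
size.  For $v=gs$, this means that $Sg=S$.  Consequently, if no
nonempty substring $g$ of $w$ has $Sg=S$, then $w$ is rigid.  For the
same reason $p[wy]\neq p[w'y]$, and lemma~\ref{rigid-lemma} applies.

Let $L=2^{k-1}$, and let $b_1b_2\cdots$ be a binary de Bruijn sequence
of period $L$.  Two of its blocks of length $k-1$ are equal only if
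their positions agree modulo $L$.  Let $w$ have length $L-1$, with
$w_t=b_t+b_{t+k}$ modulo 2.  Suppose that $g=w_{t+1}^{t+l}$ has
$Sg=S$, where $0<l<L$.  The only first coordinate missing from $Sg$ is
$l$ modulo $k$, so $k$ divides $l$.  For $2\leq j\leq k$, the state
$(1-j,0)\in S$ has first coordinate 0 exactly when it reads the
symbols $w_{t+j},w_{t+j+k},\ldots,w_{t+j+l-k}$.  Their sum telescopes,
and so this state ends at $(1-j,\;b_{t+j}+b_{t+j+l})$.  Since $Sg=S$,
the blocks of length $k-1$ at the positions $t+2$ and $t+2+l$ are
equal.  This contradicts $0<l<L$.  Therefore the order is at least
$|w|+1=2^{d/2-1}$.
\qed

\end{document}
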